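# Efficient estimation of matrix-variate integer-valued autoregressive processes with or without stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counts that are classified by row and column and recorded over time can be described by the MAT-INAR($p$) process. Its existing estimators are of least squares type. Their theory requires stationarity and does not say what accuracy is possible. We determine the smallest asymptotic covariance of regular estimators when the innovation distribution is unknown, and we construct one estimator that attains it. For coefficients in the interior of the parameter space, the result covers every stationary model whose innovation can vanish, every critical model, and almost every explosive model. Only second moments are assumed. Without stationarity the bound is explicit and cannot be lowered even by observing the innovations. Least squares is inefficient in the stationary case, apart from a degenerate family, and its loss can be arbitrarily large in the critical case.

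## 1 Introduction

Offences by type and city, or infections by age group and region, form sequences of count matrices. Treating each matrix as a long vector ignores the two classifications and requires many parameters. Such counts may also grow steadily or exponentially, so stationarity cannot always be assumed.

For continuous data, Chen, Xiao and Yang (2021) introduced an autoregression with one coefficient matrix for rows and one for columns. Xu, Yang and Zhu (2025) proposed its integer-valued counterpart, the MAT-INAR($p$) model, whose vector form is a submodel of that of Latour (1997). Their main theorems state that a projection (PROJ) estimator and an iterated conditional least squares (ICLS) estimator are asymptotically normal when the spectral radius $\rho$ of the companion matrix is below one. Liu, Xu and Yang (2026) and Cui and Hu (2026) give stationary theories for negative binomial and signed thinning. All these estimators use only the conditional mean.

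Related work falls into two groups. The first concerns efficiency. Drost, van den Akker and Werker (2009) obtained efficient estimators for the stationary univariate INAR($p$) model with an unknown innovation distribution.

The second concerns nonstationary branching processes. Wei and Winnicki (1990) studied weighted least squares for one type in all three regimes. Barczy, Ispány and Pap (2014) and Lu and Ispány (2026) treated unit-root INAR(2) models. Körmendi and Pap (2018) found a mixed normal limit for least squares in critical two-type processes under eighth moments, and described the supercritical case as open. The supercritical theory of Maaouia and Touati (2005) mainly uses offspring counts classified by the type of the parent, which are not observed here.

Two questions arise for the MAT-INAR($p$) model. The first is how accurately its coefficients can be estimated in each regime. The second is whether this accuracy can be reached when neither the regime nor the innovation distribution is known. We know of no published answer to either question, and we answer both.

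- For $\rho<1$, we obtain the semiparametric bound for the coefficients and the innovation mean, and we attain it (Theorem 1). The estimator improves on PROJ and ICLS in their own setting (Theorem 5).
- For $\rho\ge1$, we prove local asymptotic normality with an explicit information matrix, and we attain the resulting bound (Theorems 2 and 3). Part of the information comes from the conditional variance.
- A single estimator is efficient in all three regimes (Theorem 4).

Section 2 gives the model and the definition of efficiency. Sections 3 and 4 treat the stationary and nonstationary cases, and Section 5 combines them. Section 6 makes comparisons with least squares, and Section 7 concludes. The proofs are in the Supplement Material at the end.

## 2 The matrix-variate integer-valued autoregressive process

### 2.1 Definition of the process

Let $Y_t$ be an $m\times n$ count matrix. Put $d=mn$, $q=pd$, $y_t=\operatorname{vec}(Y_t)$ and $X_t=(y_t^\top,\dots,y_{t-p+1}^\top)^\top$. Write
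$$\Phi=(\phi_{ij})=(B_1\otimes A_1,\dots,B_p\otimes A_p).$$
The model is
$$y_t=S_t+e_t,\qquad S_{t,i}=\sum_{j=1}^q\phi_{ij}\circ X_{t-1,j},\qquad t=1,\dots,T. \tag{1}$$
Given the past, the variables $\phi_{ij}\circ X_{t-1,j}$ are independent $\mathrm{Bin}(X_{t-1,j},\phi_{ij})$, and $e_t$ is independent of them with law $G$ on $\mathbb N_0^d$. The initial value $X_0$ is fixed. The law $G$ is unknown. Throughout, $E\|e_t\|^2<\infty$ and $\lambda:=Ee_t\ne0$.

The matrices $A_l$ and $B_l$ have positive entries, the entries of $B_l$ are below one, and $\|A_l\|_F=1$. Let $\theta$ list their entries, omitting the first entry of each $A_l$. It ranges over an open set $\Theta\subset\mathbb R^k$, where $k=p(m^2+n^2-1)$. Results for the omitted entries follow by the delta method.

**Remark 1.** Model (1) is the form (4)–(5) of Xu, Yang and Zhu (2025), which depends on $A_l,B_l$ only through $B_l\otimes A_l$. Applying a left and a right thinning successively gives the same conditional mean but in general a different law. That law is not treated here.

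We write $|x|$ for the $\ell^1$ norm and $\phi_i$ for the $i$th row of $\Phi$, taken as a column. Its Jacobian in $\theta$ is $\dot\phi_i$. The derivative of $\Phi$ in direction $h$ is $\dot\Phi(h)$, and $h\mapsto\dot\Phi(h)$ is injective. Given $X_{t-1}=x$, the law of $S_t$ is denoted by $b_\theta(\cdot|x)$, and the variance of $S_{t,i}$ is
$$\sigma_i^2(\theta,x)=\sum_j\phi_{ij}(1-\phi_{ij})x_j.$$

The *projection* of an estimate of $\Phi$ is the value of $\theta$ given by the nearest Kronecker product of each block, as in PROJ. This map is a smooth left inverse of $\theta\mapsto\Phi$ near the true value, so it preserves $\sqrt T$-consistency. Estimators are defined arbitrarily when their formulas fail, which happens with probability tending to zero.

### 2.2 Probabilistic properties

Let $\mathcal A$ be the companion matrix with first block row $\Phi$, and put $L=(I_d,0,\dots,0)^\top$. Then
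$$X_t=\mathcal AX_{t-1}+L(y_t-\Phi X_{t-1}),$$
and $X_t$ is a $q$-type branching process with immigration and mean matrix $\mathcal A$. Since $\mathcal A^p$ is positive, the spectral radius $\rho$ is a simple dominant eigenvalue. Let $u$ be its positive right eigenvector with $|u|=1$.

**Proposition 1.** *Let $\rho<1$ and $G(0)>0$. Then $X_t$ has a unique stationary law $\pi$, which has finite second moments and support $\mathbb N_0^q$. If $f$ takes values in a separable Hilbert space and is square integrable under the stationary law, then*
$$T^{-1}\sum_{t=1}^Tf(X_{t-1},y_t)=E_\pi f+O_p(T^{-1/4}). \tag{2}$$

For $\rho\ge1$, eigenvalues behave differently on the two sides of modulus $\sqrt\rho$ (Kesten and Stigum, 1966). Call an eigenvalue $\omega$ *large* if $|\omega|^2\ge\rho$. Let $F$ be the real invariant subspace of the large eigenvalues, and put
$$\mathcal H=\{h\in\mathbb R^k:\dot\Phi(h)x=0\text{ for all }x\in F\}.$$
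A smooth curve $\theta(s)$ with $\theta(0)=\theta$ is *admissible* if $\Phi(\theta(s))x=\Phi(\theta)x$ for all $x\in F$ and all small $s$. We use the following condition.

**(C)** The large eigenvalues are simple, no eigenvalue $\omega\ne\rho$ has $|\omega|^2=\rho$, and the velocities $\theta'(0)$ of admissible curves span $\mathcal H$.

**Proposition 2.** *Condition (C) holds whenever $\rho\ge1$ is the only large eigenvalue. In particular, it holds at every $\theta$ with $\rho=1$. It also holds at Lebesgue-almost every $\theta$ with $\rho>1$.*

### 2.3 Definition of efficiency

A *local alternative* is a curve $(\theta(s),G_s)$ evaluated at $s=T^{-1/2}$.

- For $\rho<1$, we take $\theta(s)=\theta+sh$ and $G_s\propto G/\{1+\exp(-2s\gamma)\}$. Here $h\in\mathbb R^k$, and $\gamma$ belongs to the space $L_0^2(G)$ of centred square integrable functions. The target is $\vartheta=(\theta,\lambda)$.
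- For $\rho\ge1$, we take admissible curves and $G_s=G$. The target is $\vartheta=\theta$.

Admissible curves are used because the action of $\Phi$ on $F$ can be estimated faster than $\sqrt T$. The innovation mean is omitted for $\rho\ge1$. Already for one type, it cannot be estimated consistently when $\rho>1$ (Wei and Winnicki, 1990).

An estimator $\check\vartheta$ is *regular* if $\sqrt T(\check\vartheta-\vartheta_T)$ has the same limit law under every local alternative, where $\vartheta_T$ is the target under that alternative. It is *efficient with covariance $\Xi$* if it is regular with limit $N(0,\Xi)$, and every regular estimator whose limit law has second moments has limit covariance at least $\Xi$.

## 3 Transition-matching estimation

In this section $\rho<1$ and $G(0)>0$, and expectations refer to the stationary law.

### 3.1 Transition-matching method

The transition law is $P(\cdot|x)=b_\theta(\cdot|x)*G$. In particular $P(\cdot|0)=G$, a fact also used by Drost, van den Akker and Werker (2009). The model is therefore the set of restrictions
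$$P(\cdot|x)=b_\theta(\cdot|x)*P(\cdot|0),$$
in which $G$ no longer appears. Following the ideas of Chamberlain (1987) and Carrasco and Florens (2000), we combine all these restrictions with regularized optimal weights. Put $\alpha=1/\log T$.

**Step 1.** Regress $y_t$ on $X_{t-1}$ and a constant with weights $1/(1+|X_{t-1}|)$. Let $\tilde\lambda$ be the intercept and $\tilde\theta$ the projection of the slope.

**Step 2.** Let $\hat\mu(x,y)$ be the empirical law of $(X_{t-1},y_t)$ and $\hat\pi$ its first marginal. Put $\hat G=\hat\mu(0,\cdot)/\hat\pi(0)$. Define the following arrays, regarded as columns in $\ell^2$ indexed by $(x,y)$:
$$M(\theta')(x,y)=\hat\mu(x,y)-\hat\pi(x)\{b_{\theta'}(\cdot|x)*\hat G\}(y),\qquad J(x,y)=\pi(x)\frac{\partial P(y|x)}{\partial\theta^\top},$$
$$\psi_t(x,y)=1_{\{X_{t-1}=x\}}\{1_{\{y_t=y\}}-P(y|x)\}-1_{\{X_{t-1}=0\}}\frac{\pi(x)}{\pi(0)}\{b_\theta(y-y_t|x)-P(y|x)\}.$$
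Thus $J$ has $k$ columns. Put also $U_t=y_t-\Phi X_{t-1}-\lambda$. Obtain $\hat J,\hat\psi_t,\hat U_t$ by substituting $(\tilde\theta,\tilde\lambda,\hat G,\hat\pi)$, and set
$$\hat W=\Big(T^{-1}\sum_t\hat\psi_t\hat\psi_t^\top+\alpha I\Big)^{-1},\qquad\hat\Upsilon=T^{-1}\sum_t\hat U_t\hat\psi_t^\top.$$

**Step 3.** Compute
$$\hat\theta_{\rm tm}=\tilde\theta+(\hat J^\top\hat W\hat J)^{-1}\hat J^\top\hat WM(\tilde\theta),$$
$$\hat\lambda_{\rm tm}=T^{-1}\sum_t\{y_t-\Phi(\hat\theta_{\rm tm})X_{t-1}\}-\hat\Upsilon\hat WM(\hat\theta_{\rm tm}).$$

All estimated arrays have finite support, so the computation is finite.

### 3.2 The asymptotic property of the estimator

Let $\mathcal L$ be the space of square integrable functions $f(X_{t-1},y_t)$ with $E(f|X_{t-1})=0$. The scores for $\theta$ and $G$ are
$$\ell(x,y)=\partial_\theta\log P(y|x),\qquad K\gamma(x,y)=E\{\gamma(e_t)\mid X_{t-1}=x,\ y_t=y\}.$$
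Let $\Pi$ be the orthogonal projection in $\mathcal L$ onto the orthogonal complement of $KL_0^2(G)$. Put $\ell^*=\Pi\ell$, $I_*=E\ell^*\ell^{*\top}$ and $U^\circ=U-\Pi U$, and define
$$\chi=\begin{pmatrix}I_*^{-1}\ell^*\\ U^\circ-E(U^\circ\ell^\top)I_*^{-1}\ell^*\end{pmatrix}.$$

**Theorem 1.** *Let $\rho<1$ and $G(0)>0$. Then $I_*$ is positive definite, and $\hat\vartheta_{\rm tm}=(\hat\theta_{\rm tm},\hat\lambda_{\rm tm})$ satisfies*
$$\sqrt T(\hat\vartheta_{\rm tm}-\vartheta)=T^{-1/2}\sum_{t=1}^T\chi(X_{t-1},y_t)+o_p(1).$$
*It is efficient with covariance $\Xi_1=E\chi\chi^\top$. Moreover, $\hat J^\top\hat W\hat J\to I_*$ in probability.*

## 4 Mean–variance estimation

In this section $\rho\ge1$, and $G(0)$ may vanish.

### 4.1 Mean–variance method

The counts are now large, and we match their first two conditional moments, in the spirit of quadratic estimating functions (Crowder, 1987). Put
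$$N_t=T^{7/8}+|X_t|.$$
The weights $1/N_t$ modify those of Wei and Winnicki (1990). The added term makes the innovations negligible, even if a critical process often returns to small values.

**Step 1.** With $H=\sum_tX_{t-1}X_{t-1}^\top/N_{t-1}$, compute
$$\hat\phi_i=H^{-1}\sum_t\frac{X_{t-1}y_{t,i}}{N_{t-1}},\qquad \hat v_i=\frac1T\sum_t\frac{(y_{t,i}-\hat\phi_i^\top X_{t-1})^2}{N_{t-1}},\qquad \hat u=\frac1T\sum_t\frac{X_{t-1}}{N_{t-1}}.$$

**Step 2.** Let $\tilde\theta$ be the projection of the matrix with rows $\hat\phi_i^\top$. Let $\tilde\phi_i(\cdot)$ and $\tilde\sigma_i^2(\cdot)$ be the first-order Taylor polynomials of $\phi_i(\cdot)$ and $\sigma_i^2(\cdot,\hat u)$ at $\tilde\theta$.

**Step 3.** Let $\hat\theta_{\rm mv}$ minimize over $\theta'\in\mathbb R^k$ the quadratic function
$$\sum_{i=1}^d\left[\frac{\{\hat\phi_i-\tilde\phi_i(\theta')\}^\top(TH^{-1}+\alpha I)^{-1}\{\hat\phi_i-\tilde\phi_i(\theta')\}}{\hat v_i}+\frac{\{\hat v_i-\tilde\sigma_i^2(\theta')\}^2}{2\hat v_i^2}\right]. \tag{3}$$

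Neither $\rho$ nor $F$ enters these steps.

### 4.2 The asymptotic property of the estimator

Put $v_i=\sigma_i^2(\theta,u)$ and $V=\operatorname{diag}(v_i)$. Let $\dot v_i$ be the gradient of $\sigma_i^2(\cdot,u)$ at $\theta$, with $u$ held fixed. Let the columns of $Q$ be an orthonormal basis of $F^\perp$, and put $R=Q^\top\mathcal AQ$. Invariance of $F$ gives $Q^\top\mathcal A=RQ^\top$, and the spectral radius of $R$ is below $\sqrt\rho$. Define
$$\Gamma=\sum_{j\ge0}\rho^{-j-1}R^jQ^\top LVL^\top Q(R^\top)^j,\qquad 
\mathcal I=\sum_{i=1}^d\left(\frac{\dot\phi_i^\top Q\Gamma Q^\top\dot\phi_i}{v_i}+\frac{\dot v_i\dot v_i^\top}{2v_i^2}\right). \tag{4}$$
With $\zeta_t=Q^\top X_t/\sqrt{N_t}$ and $\eta_t=(S_t-\Phi X_{t-1})/\sqrt{N_{t-1}}$, put
$$\Delta_T=\frac1{\sqrt T}\sum_{t=1}^T\sum_{i=1}^d\left[\frac{\dot\phi_i^\top Q\zeta_{t-1}\eta_{t,i}}{v_i}+\frac{\dot v_i}{2v_i^2}\Big\{\eta_{t,i}^2-\frac{\sigma_i^2(\theta,X_{t-1})}{N_{t-1}}\Big\}\right].$$

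We first expand the likelihood of the larger experiment in which the innovations are also observed.

**Theorem 2.** *Let $\rho\ge1$ and assume (C). Then $\Delta_T\Rightarrow N(0,\mathcal I)$, and $\mathcal I$ is positive definite on $\mathcal H$. For an admissible curve with velocity $h$, the log-likelihood ratio of $\theta(T^{-1/2})$ to $\theta$, based on $(y_t,e_t)_{t\le T}$, is*
$$h^\top\Delta_T-\tfrac12h^\top\mathcal Ih+o_p(1).$$

Write $P_{\mathcal S}$ for the orthogonal projection onto a subspace $\mathcal S$, and $^+$ for the Moore–Penrose inverse.

**Theorem 3.** *Let $\rho\ge1$, assume (C), and put $\Xi_2=(P_{\mathcal H}\mathcal IP_{\mathcal H})^+$. Then*
$$\sqrt T(\hat\theta_{\rm mv}-\theta)=\Xi_2\Delta_T+o_p(1).$$
*The estimator is efficient with covariance $\Xi_2$, even among estimators that know $G$ and observe every $e_t$. The inverse of half the Hessian of (3) converges to $\Xi_2$ in probability.*

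The rank of $\Xi_2$ is $\dim\mathcal H$. In directions orthogonal to $\mathcal H$ the error is $o_p(T^{-1/2})$. If every eigenvalue is large, this applies to all directions.

## 5 Determining the regime

Define
$$\hat\theta=\begin{cases}\hat\theta_{\rm tm},&\text{if }\sum_{t=1}^T|X_{t-1}|\le T^{3/2},\\ \hat\theta_{\rm mv},&\text{otherwise.}\end{cases}$$
The following theorem is the main result.

**Theorem 4.** *Let $G$ have finite second moments and a nonzero mean. The estimator $\hat\theta$ is asymptotically normal and efficient*

1. *at every $\theta\in\Theta$ with $\rho<1$, provided $G(0)>0$, jointly with $\hat\lambda_{\rm tm}$ and with covariance $\Xi_1$;*
2. *at every $\theta\in\Theta$ with $\rho=1$, with covariance $\Xi_2$;*
3. *at almost every $\theta\in\Theta$ with $\rho>1$, including all those with no other large eigenvalue, with covariance $\Xi_2$.*

## 6 Comparisons with least squares

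### 6.1 The stationary case

Call an estimator *mean-based* if
$$\sqrt T(\check\vartheta-\vartheta)=T^{-1/2}\sum_ta(X_{t-1})U_t+o_p(1),$$
where $E\{\|a(X)\|^2(1+|X|)\}<\infty$ and
$$E[a(X)\{\dot\Phi(h)X+c\}]=(h^\top,c^\top)^\top\quad\text{for all }h\in\mathbb R^k,\ c\in\mathbb R^d. \tag{5}$$

This is the usual expansion of least squares, weighted least squares and quasi-likelihood estimators. For ICLS, $a(x)=\{E\mathcal D(X)^\top\mathcal D(X)\}^{-1}\mathcal D(x)^\top$, where $\mathcal D(x)$ is the Jacobian of $\Phi x+\lambda$ in $\vartheta$. For PROJ, the expansion follows from that of ordinary least squares by the delta method. For these two estimators, the moment condition holds when $\pi$ has third moments.

**Theorem 5.** *Let $\rho<1$ and $G(0)>0$, and let $\check\Xi$ be the asymptotic covariance of a mean-based estimator. Then $\check\Xi-\Xi_1$ is positive semidefinite. Its $\theta$-block is nonzero unless every row of $\Phi$ is constant.*

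### 6.2 A critical example

Take $p=m=1$, $n=2$, $A_1=1$ and
$$B_1=\begin{pmatrix}1-\varepsilon&\varepsilon\\ \varepsilon&1-\varepsilon\end{pmatrix},\qquad0<\varepsilon<1.$$
Then $\rho=1$, $u=(1/2,1/2)^\top$, $v_1=v_2=v:=\varepsilon(1-\varepsilon)$, $R=1-2\varepsilon$ and $\Gamma=1/4$. A direction in $\mathcal H$ changes row $i$ by $h_i(1,-1)$. By (4), its information is
$$\sum_{i=1}^2h_i^2\left\{\frac1{2v}+\frac{(1-2\varepsilon)^2}{2v^2}\right\}.$$
By (11) below, the weighted least squares estimator of an entry of $B_1$ has asymptotic variance $2v$. The ratio of this variance to that of $\hat\theta$ is therefore
$$1+\frac{(1-2\varepsilon)^2}{\varepsilon(1-\varepsilon)}.$$
The ratio exceeds $8$ at $\varepsilon=0.1$ and tends to infinity as $\varepsilon\to0$.

## 7 Conclusions

We have found the efficiency bound of the MAT-INAR($p$) model in three regimes and attained it with one estimator. Under stationarity, the estimator uses the whole transition law. Without stationarity, two conditional moments suffice, and the innovation law does not affect the bound.

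Several cases remain open. The results do not cover boundary coefficients, stationary models with $G(0)=0$, or a null set of explosive coefficients. They are not claimed to be uniform near $\rho=1$. We also make no finite-sample claim. In particular, the estimator of Section 3 relies on visits to the zero state, which are rare when counts are large, so a practical version for that situation is still needed.

## Supplement Material

The letters $C,c>0$ and $r\in(0,1)$ denote constants that may change from line to line, unless defined otherwise. Conditional expectation given the past is written $E_{t-1}$.

### A Two tools

**Lemma A1** (Swensen, 1985, Lemma 1). *Let $r_{T,t}>0$ be conditional likelihood ratios, with $E_{t-1}r_{T,t}=1$. Let $s_{T,t}$ be martingale differences satisfying Lindeberg's condition, with $\sum_tEs_{T,t}^2$ bounded and $\sum_tE_{t-1}s_{T,t}^2\to\sigma^2$ in probability. If*
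$$\sum_tE(\sqrt{r_{T,t}}-1-s_{T,t}/2)^2\to0,$$
*then $\sum_t\log r_{T,t}=\sum_ts_{T,t}-\sigma^2/2+o_p(1)$.*

The next lemma is the standard covariance bound; compare van der Vaart (1998, Section 25.3). We include the proof because our alternatives need not form a linear space.

**Lemma A2.** *Suppose each local alternative $g$ satisfies $\sqrt T(\vartheta_T-\vartheta)\to\kappa(g)$ and has log-likelihood ratio $Z_T(g)-\frac12\operatorname{Var}Z(g)+o_p(1)$. Suppose the $Z_T(g)$ converge jointly to centred Gaussian variables $Z(g)$, and rescaling a curve rescales $Z_T$ and $\kappa$ by the same factor.*

*Let each coordinate of $\sqrt T(\hat\vartheta-\vartheta)$ be a fixed finite linear combination of the $Z_T(g)$, up to $o_p(1)$. If its limit $\hat Y$ satisfies $E\hat YZ(g)=\kappa(g)$ for all $g$, then $\hat\vartheta$ is efficient.*

*Proof.* Le Cam's third lemma shows that $\hat\vartheta$ is regular. Take another regular estimator with a square integrable limit $Y$. Along a subsequence, it converges jointly with the finitely many $Z_T(g)$ that enter $\hat Y$. For these $g$, the third lemma and regularity give
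$$E\big[Y\exp\{sZ(g)-\tfrac12s^2\operatorname{Var}Z(g)\}\big]=EY+s\kappa(g),\qquad s\in\mathbb R.$$
Differentiating at zero gives $EYZ(g)=\kappa(g)$. Hence $Y-\hat Y$ is uncorrelated with $\hat Y$, and $\operatorname{Cov}Y\ge\operatorname{Cov}\hat Y$. ∎

### B Proofs of the propositions

**Proof of Proposition 1.** The expected number of descendants of one individual after $t$ steps is at most $Cr^t$. Summing the descendants of all past immigrants therefore gives an integrable stationary solution. It satisfies $X_t-EX_t=\sum_{j\ge0}\mathcal A^jLU_{t-j}$, with $E\|U_t\|^2\le C(1+E|X_{t-1}|)$, so it has second moments.

Two copies that share all immigrants and their descendants agree once the descendants of the initial individuals are extinct. Hence the law of $X_t$ started from $x$ is within $C(1+|x|)r^t$ of $\pi$ in total variation. This gives uniqueness and ergodicity. It also bounds the lag-$t$ covariance of a bounded $f$ by $C\|f\|_\infty^2r^t$.

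Truncate a square integrable $f$ at norm $T^{1/4}$. The average of the bounded part has variance $O(T^{-1/2})$, and the remainder has expected norm $O(T^{-1/4})$. This proves (2) for the stationary process.

With positive probability, every thinning succeeds and every innovation is nonzero for any given number of steps. This makes $|y_t|$ exceed all entries of a prescribed state. In the next $p$ steps, zero innovations and suitable thinnings produce that state. Thus $\pi$ has full support.

Finally, the observed process is the stationary one conditioned on its initial value, an event of positive probability. Bounds in probability, and bounds on expectations of nonnegative variables, therefore transfer to it. ∎

**Proof of Proposition 2.** Suppose first that $F=\operatorname{span}(u)$. Only the spanning property needs proof. We may ignore the normalization of $A_l$, since rescaling a curve of pairs $(A_l,B_l)$ does not change $\Phi$.

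The blocks of $u$ are $\rho^{1-l}\operatorname{vec}(Y)$ for an $m\times n$ matrix $Y$. Admissible curves are the curves in a level set of
$$f(A,B)=\sum_l\rho^{1-l}A_lYB_l^\top.$$
Let $P_1$ project orthogonally onto the sum of the column spaces of the $A_lY$. Let $P_2$ do the same for the $B_lY^\top$.

Take $(\dot A,\dot B)\in\ker df$. Multiplying the equation $df(\dot A,\dot B)=0$ by $I-P_1$ on the left shows that $((I-P_1)\dot A,0)\in\ker df$. Since $f$ is linear in $A$, the line in this direction is admissible. In the same way, the line in direction $(0,(I-P_2)\dot B)$ is admissible.

The remaining direction $(P_1\dot A,P_2\dot B)$ also lies in $\ker df$. On the affine space of pairs $(A_l+P_1A_l',\,B_l+P_2B_l')$, the map $f$ takes values in $\{Z:Z=P_1ZP_2\}$. Its derivative in the $A_l'$ is onto this space, by the definition of $P_2$. The implicit function theorem supplies an admissible curve with the remaining velocity. This proves the first assertion.

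For the last assertion, the discriminant of the characteristic polynomial of $\mathcal A$ is a polynomial in the unnormalized $(A_l,B_l)$. It is nonzero when the first $p-1$ lags vanish and $B_p\otimes A_p$ is diagonal with distinct nonzero entries. By scale invariance it is a nonzero analytic function on $\Theta$, so all eigenvalues are simple almost everywhere.

Replacing each $B_l$ by $s^lB_l$, with $s>0$, multiplies all eigenvalues by $s$. On each such curve, an equality $|\omega|^2=\rho$ occurs for only finitely many $s$. By Fubini's theorem it occurs only on a null set.

Near any remaining point, the large eigenvalues $\omega_j$ and their linearly normalized right eigenvectors $u_j$ form an analytic map $\mathcal E(\theta)$. Outside a further null set, this map has locally constant rank. If $h\in\mathcal H$, differentiating $\mathcal Au_j=\omega_ju_j$ in direction $h$ gives
$$(\mathcal A-\omega_jI)\dot u_j=\dot\omega_ju_j.$$
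Simplicity and the normalization force $\dot\omega_j=0$ and $\dot u_j=0$. By the constant rank theorem, $h$ is the velocity of a curve on which $\mathcal E$ is constant. Each $\mathcal Au_j$ is constant along this curve, so the curve is admissible. ∎

### C Proof of Theorem 1

**Step 1: the likelihood.** Given $X_{t-1}=x$, regard the $d|x|$ Bernoulli variables and $e_t$ as complete data. Along a local alternative, their law is differentiable in quadratic mean. Its score has second moment at most $C(1+|x|)$, and its squared Hellinger distance from the law at $s=0$ is at most $Cs^2(1+|x|)$.

Passing to a statistic preserves differentiability in quadratic mean and replaces the score by its conditional expectation (Le Cam and Yang, 1988). It also preserves both bounds. The score of $y_t$ is therefore $g=h^\top\ell+K\gamma\in\mathcal L$. Dominated convergence in $x$, the ergodic theorem and Lemma A1 give the expansion required in Lemma A2, with
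$$Z_T(g)=T^{-1/2}\sum_tg(X_{t-1},y_t),\qquad\kappa(g)=\big(h,\ E\{e\gamma(e)\}\big).$$
The formula for $\kappa$ follows by dominated convergence, since $2/(1+e^{-2z})=1+\tanh z$ and $|\tanh z|\le|z|$. Direct calculation also gives
$$E(Uh^\top\ell\mid x)=\dot\Phi(h)x,\qquad E(UK\gamma\mid x)=E\{e\gamma(e)\}. \tag{6}$$

**Step 2: the restrictions span the complement of the nuisance scores.** The array $\psi_t$ has norm at most $4/\pi(0)$, and its coordinates lie in $\mathcal L$. Define $\Psi:\ell^2\to\mathcal L$ by $\Psi z=z^\top\psi_t$. For $f\in\mathcal L$,
$$(\Psi^*f)(x,y)=E\{f\psi_t(x,y)\}=\pi(x)P(y|x)\big[f(x,y)-\{Kf(0,\cdot)\}(x,y)\big].$$
Here $f(0,\cdot)\in L_0^2(G)$ because $\pi(0)>0$. Since $K\gamma(0,\cdot)=\gamma$, it follows that $\ker\Psi^*=KL_0^2(G)$. This space is therefore closed, and $\Pi$ projects onto the closure of the range of $\Psi$. Since $\ell(0,\cdot)=0$, we also have $J=E\psi_t\ell^\top$.

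Put $W=(\Psi^*\Psi+\alpha I)^{-1}$. The spectral theorem gives
$$E(f\psi_t^\top)W\psi_t=\Psi W\Psi^*f\to\Pi f\quad\text{in }\mathcal L\text{ as }\alpha\to0. \tag{7}$$

If $h^\top\ell^*=0$, then $h^\top\ell=K\gamma$ for some $\gamma$. Evaluation at $x=0$ gives $\gamma=0$. By (6), $\dot\Phi(h)x=0$ for all $x$, so $h=0$. Thus $I_*$ is positive definite.

**Step 3: estimation errors.** The weighted design matrix of the initial regression, divided by $T$, converges to a positive definite limit because $\pi$ has full support. Its score is a martingale of variance $O(T)$. Hence $(\tilde\theta,\tilde\lambda)$ is $\sqrt T$-consistent.

Martingale variance bounds also show that $\|\hat G-G\|_2$ and the norm of $\bar\psi=T^{-1}\sum_t\psi_t$ are $O_p(T^{-1/2})$. By (2), the array $(1+|x|)\{\hat\pi(x)-\pi(x)\}$ has $\ell^2$ norm $O_p(T^{-1/4})$.

The first two $\theta$-derivatives of $b_\theta(\cdot|x)$ have $\ell^1$ norms at most $C|x|$ and $C|x|^2$. Moreover, $\sum_x\hat\pi(x)|x|^2=O_p(1)$. Young's convolution inequality now gives
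$$\|\hat J-J\|=O_p(T^{-1/4}),\qquad\max_t\frac{\|\hat\psi_t-\psi_t\|}{1+|X_{t-1}|}=O_p(T^{-1/4}).$$
Apply (2) to $\psi_t\psi_t^\top$, in Hilbert–Schmidt norm, and to $U_t\psi_t^\top$. With $\Upsilon=EU_t\psi_t^\top$, we obtain
$$\|\hat\Upsilon-\Upsilon\|=O_p(T^{-1/4}),\qquad\|\hat W-W\|=O_p(\alpha^{-2}T^{-1/4}).$$

The array $M(\theta)$ is exactly $\bar\psi$ with $\pi$ replaced by $\hat\pi$. Their difference has norm at most
$$\|\hat\pi/\hat\pi(0)-\pi/\pi(0)\|_2\,\|\hat G-G\|_2.$$
Taylor's formula therefore gives, for any $\sqrt T$-consistent $\theta'$,
$$M(\theta')=\bar\psi-J(\theta'-\theta)+O_p(T^{-3/4}). \tag{8}$$

**Step 4: conclusion.** Let a bar denote a sample average. For $f\in\mathcal L$, the stationary variance of $\sqrt T\bar f$ is $Ef^2$. Thus (7) gives
$$J^\top W\bar\psi=\overline{\ell^*}+o_p(T^{-1/2}),\qquad\Upsilon W\bar\psi=\overline{\Pi U}+o_p(T^{-1/2}).$$
It also gives $J^\top WJ\to I_*$ and $\Upsilon WJ\to E\{(\Pi U)\ell^\top\}$. Since $\|W\|\le\log T$, the errors of Step 3 are negligible in these expressions. By (8),
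$$\hat\theta_{\rm tm}-\theta=I_*^{-1}\overline{\ell^*}+o_p(T^{-1/2}).$$
By (6) and (8),
$$\hat\lambda_{\rm tm}-\lambda=\bar U-\overline{\Pi U}-\big[EU\ell^\top-E\{(\Pi U)\ell^\top\}\big](\hat\theta_{\rm tm}-\theta)+o_p(T^{-1/2}).$$
This is the stated expansion.

The coordinates of $\ell-\ell^*$ and $U^\circ$ lie in $KL_0^2(G)$, so each coordinate of $\chi$ is a score $h^\top\ell+K\gamma$. For any such score $g$, we have $E\ell^*g=I_*h$. Also, $EU^\circ K\gamma=EUK\gamma=E\{e\gamma(e)\}$. Hence $E\chi g=\kappa(g)$, and Lemma A2 applies. ∎

### D Proof of Theorem 2

Put $\epsilon_t=y_t-\Phi X_{t-1}$ and $D_t=Q^\top X_t$, so that
$$D_t=RD_{t-1}+Q^\top L\epsilon_t. \tag{9}$$
The recursion for $EX_t$, followed by Minkowski's inequality in (9), bounds $E|X_t|$, $E\|\epsilon_t\|^2$ and $E\|D_t\|^2$. They are at most $C(1+t)$ if $\rho=1$, and at most $C\rho^t$ if $\rho>1$.

Let $\omega_1=\rho,\omega_2,\dots$ be the large eigenvalues, with left eigenvectors $g_j$ and $g_1^\top u=1$. The matrix $(L,\mathcal AL,\dots,\mathcal A^{p-1}L)$ is block triangular with identity diagonal blocks, so it is invertible. Consequently $g_j^\top L\ne0$ and $\Gamma$ is positive definite. For $h\in\mathcal H$, each $\dot\phi_ih$ lies in $F^\perp$, so $\mathcal I$ is positive definite on $\mathcal H$.

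For $\rho=1$ we use Theorem 3.1 of Ispány and Pap (2014), proved under second moments by Danka and Pap (2016, Theorem 3.1). For our primitive critical process it states that
$$T^{-1}X_{\lfloor T\tau\rfloor}\Rightarrow\mathcal Z_\tau u,\qquad d\mathcal Z_\tau=g_1^\top L\lambda\,d\tau+(g_1^\top LVL^\top g_1\,\mathcal Z_\tau)^{1/2}d\mathcal W_\tau,\quad\mathcal Z_0=0, \tag{10}$$
in the Skorokhod space, where $\mathcal W$ is a Brownian motion. For $\tau>0$, the variable $\mathcal Z_\tau$ has a gamma law and is therefore positive.

**Lemma D1.** *If $\rho>1$, then almost surely $\omega_j^{-t}g_j^\top X_t\to\xi_j\ne0$ and $\rho^{-t}X_t\to\xi_1u$.*

*Proof.* The increments are $\omega_j^{-t}g_j^\top L\epsilon_t$. Their thinning parts are martingale differences with summable variances, and their innovation parts are absolutely summable. So the limits exist almost surely and in $L^2$. Also $\rho^{-t}D_t\to0$ almost surely, which gives the last limit.

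The immigrants of time $t$ contribute $\rho^{-t}\xi^{(t)}$ to $\xi_1$. The $\xi^{(t)}$ are i.i.d. and nonnegative, with mean $g_1^\top L\lambda>0$. Hence $\xi_1>0$ almost surely, and $X_{t,1}\to\infty$.

Given $X_t$, the variable $\omega_j^t\xi_j$ is a sum of independent terms. They include $X_{t,1}$ copies of the limit for a single type-one ancestor without immigration. That limit is nondegenerate, because the first increment of its $L^2$-bounded martingale has positive variance. The largest atom of a sum of $\nu$ i.i.d. nondegenerate real variables is $O(\nu^{-1/2})$ (Rogozin, 1961). Applying this to the real or imaginary part gives
$$\Pr(\xi_j=0)\le E\min(1,CX_{t,1}^{-1/2})\to0.\qquad∎$$

Write $a_t\approx b_t$ if $T^{-1}\sum_{t\le T}\Pr(\|a_t-b_t\|>\varepsilon)\to0$ for every $\varepsilon>0$.

**Lemma D2.** *(a) The variables $\|D_t\|^2/(1+|X_t|)$ are uniformly integrable.*

*(b) $X_t/N_t\approx u$ and $N_t/N_{t-1}\approx\rho$.*

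*(c) $T^{-1}\sum_t\zeta_{t-1}\zeta_{t-1}^\top\to\Gamma$ in probability.*

*Proof.* (a) Put $s_t=1+g_1^\top X_t$, which is comparable to $1+|X_t|$. Choose $\rho'<\rho$ and a norm in which $\|R\|<\sqrt{\rho'}$. Innovations are nonnegative, so Hoeffding's inequality bounds the conditional probability of $\mathcal B_t=\{s_t<\rho's_{t-1}\}$ by $Ce^{-cs_{t-1}}$. Use (9) off $\mathcal B_t$, and $\|D_t\|\le Cs_t$ on $\mathcal B_t$. This gives
$$\frac{\|D_t\|}{\sqrt{s_t}}\le r\frac{\|D_{t-1}\|}{\sqrt{s_{t-1}}}+C\left(\frac{\|S_t-\Phi X_{t-1}\|}{\sqrt{s_{t-1}}}+\|e_t\|+\sqrt{s_{t-1}}\,1_{\mathcal B_t}\right).$$
The first and third terms in parentheses have bounded fourth moments. The second has a fixed square integrable law. Iteration and Jensen's inequality prove (a).

(b) For $\rho>1$, use Lemma D1. For $\rho=1$, (10) and dominated convergence in $\tau$ give $X_t/N_t\approx u$. Since $(\mathcal A-I)u=0$, we have $|X_t-X_{t-1}|\le C(\|D_{t-1}\|+\|\epsilon_t\|)$. Thus $E|X_t-X_{t-1}|^2\le CT$. Together with $N_{t-1}\ge T^{7/8}$, this proves the second claim.

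(c) By (9), (a) and (b), the vector $\sqrt\rho\,\zeta_t-R\zeta_{t-1}-Q^\top L\eta_t$ is $\approx0$ and has uniformly integrable squares. Its average second moment therefore tends to zero.

All conditional moments of $\eta_t$ are bounded, and $E_{t-1}\eta_t\eta_t^\top\approx V$. Martingale variance bounds give $T^{-1}\sum\eta_t\eta_t^\top\to V$ and $T^{-1}\sum\zeta_{t-1}\eta_t^\top\to0$ in probability. The matrix $\Gamma_T$ in (c) thus satisfies
$$\rho\Gamma_T-R\Gamma_TR^\top=Q^\top LVL^\top Q+o_p(1).$$
The linear map on the left is invertible, and $\Gamma$ solves the limiting equation. ∎

Given the past, the $\eta_{t,i}$ are independent across $i$. They satisfy $E_{t-1}\eta_{t,i}^2\approx v_i$, $E_{t-1}\eta_{t,i}^3\approx0$ and $\operatorname{Var}_{t-1}(\eta_{t,i}^2)\approx2v_i^2$. By Lemma D2, the summed conditional covariances of the terms of $\Delta_T$ converge to $\mathcal I$, and Lindeberg's condition holds. The martingale central limit theorem gives $\Delta_T\Rightarrow N(0,\mathcal I)$. In the same way, $T^{-1/2}\sum_t\zeta_{t-1}\eta_{t,i}\Rightarrow N(0,v_i\Gamma)$.

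It remains to compare the exact score with a Gaussian score. We use the tilting method of Daniels (1954). The error bound must be small when a change of $\phi$ leaves the conditional mean almost unchanged.

**Lemma D3.** *Let $\phi$ range over a compact box in $(0,1)^q$, and let $\nu=|x|\ge1$. Let $b$ be the mass function of a sum of independent $\mathrm{Bin}(x_j,\phi_j)$ variables, with mean $\mu$ and variance $\sigma^2$. Write $\partial$ for differentiation in $\phi$ in direction $\delta$, and put*
$$Z=(s-\mu)/\sigma,\qquad a=|\delta^\top x|/\sqrt\nu+\|\delta\|.$$
*Then, for $s=0,\dots,\nu$,*
$$\left|\partial\log b(s)-\frac{\delta^\top x}{\sigma}Z-\frac{\partial\sigma^2}{2\sigma^2}(Z^2-1)\right|\le\frac{Ca(1+|Z|^3)}{\sqrt\nu}.$$

*Proof.* We have $c\nu\le\sigma^2\le\nu$. The score is a conditional expectation of a sum of Bernoulli scores, so $|\partial\log b|\le C\nu\|\delta\|$. This proves the claim for bounded $\nu$. It also proves it when $z=(s-\mu)/\nu$ is bounded away from zero, since then $|Z|\ge c\sqrt\nu$.

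Let $\nu$ be large and $|z|$ small. Put $\phi_j^\tau=\phi_je^\tau/(1-\phi_j+\phi_je^\tau)$, and choose $\tau$ so that $x^\top\phi^\tau=s$. Then $\tau$ is a smooth function of $(z,x/\nu,\phi)$ on a compact set, and it vanishes at $z=0$. Tilting and Fourier inversion give $b(s)=e^{-\nu I}\beta(\phi^\tau)$, where
$$\nu I=\tau s-\sum_jx_j\log(1-\phi_j+\phi_je^\tau),\qquad\beta(\phi)=\frac1{2\pi}\int_{-\pi}^{\pi}\prod_jf(w,\phi_j)^{x_j}\,dw,$$
and $f(w,\phi_j)=e^{-\mathrm iw\phi_j}(1-\phi_j+\phi_je^{\mathrm iw})$.

The derivative of $I$ in $z$ is $\tau$. Taylor's formula therefore gives $\nu I=Z^2/2+\nu z^3I_1(z,x/\nu,\phi)$, with $I_1$ smooth. Since $\partial z=-\delta^\top x/\nu$,
$$-\partial(\nu I)=\frac{\delta^\top x}{\sigma}Z+\frac{\partial\sigma^2}{2\sigma^2}Z^2+O\Big(\frac{Z^2|\delta^\top x|}{\nu}+\frac{|Z|^3\|\delta\|}{\sqrt\nu}\Big).$$

On $[-\pi,\pi]$ we have $|f|\le e^{-cw^2}$, together with
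$$f=1-\tfrac12\phi_j(1-\phi_j)w^2+O(|w|^3),\qquad \frac{\partial f}{\partial\phi_j}=-\tfrac12(1-2\phi_j)w^2+O(|w|^3).$$
By telescoping, the product in $\beta$ differs from $e^{-\sigma^2w^2/2}$ by at most $C(w^2+\nu|w|^3)e^{-c\nu w^2}$. The same is true if one of its $\nu$ factors is omitted. Integration yields
$$\beta=(2\pi\sigma^2)^{-1/2}+O(\nu^{-1}),\qquad\nabla\beta=-\frac{\nabla\sigma^2}{2\sigma^2}(2\pi\sigma^2)^{-1/2}+O(\nu^{-1}).$$
Finally, $\phi^\tau=\phi+O(|z|)$ and $\partial\phi^\tau=\delta+O(|z|\|\delta\|+|\delta^\top x|/\nu)$. Hence
$$\partial\log\beta(\phi^\tau)=-\frac{\partial\sigma^2}{2\sigma^2}+O\{a(1+|Z|)/\sqrt\nu\}.$$
Adding the two derivatives proves the lemma. ∎

Now let $\delta$ be a small $d\times q$ matrix. Let $a$ be the sum over its rows of the quantities $a$ in Lemma D3, and let $s_\delta$ be the sum of the corresponding Gaussian scores. Consider the law $b$ of $S_t$ along the segment from $\Phi$ to $\Phi+\delta$.

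The standardized variables $Z$ have bounded moments of all orders. By Lemma D3, the derivative of $\sqrt b$ differs from $\frac12s_\delta\sqrt b$ by at most $Ca/\sqrt\nu$ in $\ell^2$. The vector $s_\delta\sqrt b$ has norm at most $Ca$. Its derivative is $(\partial s_\delta+\frac12s_\delta\,\partial\log b)\sqrt b$, which has norm at most $Ca^2$. Integrating along the segment gives
$$\big\|\sqrt{b_{\Phi+\delta}}-\sqrt{b_\Phi}-\tfrac12s_\delta\sqrt{b_\Phi}\big\|_2\le Ca\min(1,a+\nu^{-1/2}).$$

Take $\delta=\Phi(\theta(T^{-1/2}))-\Phi$ and $x=X_{t-1}$. Times with $x=0$ contribute nothing. Admissibility gives $\delta=\delta QQ^\top$, and therefore
$$a\le CT^{-1/2}\big\{1+\|D_{t-1}\|/(1+|X_{t-1}|)^{1/2}\big\}.$$
By Lemma D2, $Ta^2$ is uniformly integrable and $a+(1+|X_{t-1}|)^{-1/2}\approx0$. The sum over $t$ of the expected squared remainders thus tends to zero.

Both $\sqrt Ts_\delta$ and $\sqrt T$ times the $t$th term of $h^\top\Delta_T$ are linear combinations of the $Z_i$ and $Z_i^2-1$, with predictable coefficients. These coefficients have uniformly integrable squares. Their differences are $\approx0$, because $X_t/N_t\approx u$ and $\sqrt T\delta\to\dot\Phi(h)$. We may therefore replace $s_\delta$ by the terms of $h^\top\Delta_T$. The innovations cancel from the likelihood ratio, and Lemma A1 completes the proof. ∎

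### E Proof of Theorem 3

**Step 1: the regressors.** Put $w_t=e_t/\sqrt{N_{t-1}}$. If $\rho=1$, let $\tilde Q$ be the column of ones. If $\rho>1$, let its columns be a real basis of the span of the $g_j$. In both cases $(Q,\tilde Q)$ is invertible.

Let $\zeta,f,\eta,w$ be the matrices whose $t$th rows are $\zeta_{t-1}^\top$, $X_{t-1}^\top\tilde Q/\sqrt{N_{t-1}}$, $\eta_t^\top$ and $w_t^\top$. Let $P_f$ project onto the columns of $f$. Since $N_t\ge T^{7/8}$, we have $\|w\|=O_p(T^{1/16})$. We claim that
$$\|(f^\top f)^{-1}\|=O_p(T^{-2}),\quad\|P_f\eta\|=O_p(1),\quad\|P_f\zeta\|=O_p(T^{1/8}),\quad\zeta^\top w=o_p(\sqrt T).$$

*The case $\rho=1$.* By (10), $T^{-2}f^\top f\Rightarrow\int_0^1\mathcal Z_\tau\,d\tau>0$. The martingale $f^\top\eta$ has variance $O(T^2)$. This proves the first two claims.

Let $\kappa_t$ be either $|X_t|/N_t$ or $T^{7/8}/N_t$. Then $0\le\kappa_t\le1$ and $|\kappa_t-\kappa_{t-1}|\le T^{-7/8}|X_t-X_{t-1}|$. By (9),
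$$(I-R)\sum_{t=0}^{T-1}\kappa_tD_t=\kappa_0D_0-\kappa_TD_T+\sum_{t=1}^T\kappa_{t-1}Q^\top L\epsilon_t+\sum_{t=1}^T(\kappa_t-\kappa_{t-1})D_t.$$
The first sum on the right is $O_p(T)$, as one sees by separating the thinning martingale from the innovations. The second has expected norm $O(T^{9/8})$, by the Cauchy–Schwarz inequality. Hence $\sum\kappa_tD_t=O_p(T^{9/8})$.

The first choice of $\kappa_t$ gives $\zeta^\top f=O_p(T^{9/8})$, and so the third claim. The second gives $\sum D_t/N_t=O_p(T^{1/4})$. The martingale $\sum D_{t-1}(e_t-\lambda)^\top/N_{t-1}$ has variance $O(T^{1/4})$, so the fourth claim follows.

*The case $\rho>1$.* We argue as for explosive autoregressions (Anderson, 1959). Put $\mu_j=\omega_j/\sqrt\rho$. These numbers are distinct and lie outside the unit circle. By Lemma D1, the normalized regressor
$$\mu_j^{-T}g_j^\top X_{T-i}/\sqrt{N_{T-i}},\qquad 1\le i\le T,$$
is bounded by a finite random multiple of $|\mu_j|^{-i}$. For fixed $i$ it converges almost surely to $\mu_j^{-i}\xi_j/\sqrt{\xi_1}$.

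The limiting sequences are linearly independent, so the normalized Gram matrix has a positive definite limit. Thus $\|(f^\top f)^{-1}\|$ decreases exponentially. The inner products of the normalized regressors with $\eta$ and $\zeta$ are $O_p(1)$, because $E\|\eta_t\|$ and $E\|\zeta_t\|$ are bounded. Hence $\|P_f\eta\|+\|P_f\zeta\|=O_p(1)$.

Finally, $\sum_t\rho^{-t}\|e_t\|^2<\infty$ almost surely. Dominated convergence gives $\|w\|\to0$, which proves the fourth claim.

**Step 2: the unrestricted estimates.** Write $\hat\phi_i-\phi_i=Qa_i+\tilde Qc_i$. Then $(a_i,c_i)$ are the coefficients in the regression of the $i$th column of $\eta+w$ on $(\zeta,f)$. The partitioned regression formulas and Step 1 give
$$\sqrt Ta_i=\Gamma^{-1}T^{-1/2}\sum_t\zeta_{t-1}\eta_{t,i}+o_p(1),\qquad\sqrt Tc_i=O_p(T^{-7/16}). \tag{11}$$
In particular, $\tilde\theta$ is $\sqrt T$-consistent.

The fitted vector of this regression has squared norm $O_p(T^{1/8})$. Also, $\sum_t\eta_{t,i}w_{t,i}$ is a martingale of variance $O(T^{1/8})$. Expanding the residual sum of squares gives
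$$\sqrt T\{\hat v_i-\sigma_i^2(\theta,\hat u)\}=T^{-1/2}\sum_t\Big\{\eta_{t,i}^2-\frac{\sigma_i^2(\theta,X_{t-1})}{N_{t-1}}\Big\}+o_p(1). \tag{12}$$
Lemma D2 gives $\hat u\to u$, and hence $\hat v_i\to v_i$, in probability.

The column spaces of $\zeta$ and $f$ are asymptotically orthogonal. The inverse Gram matrix of $(\zeta,f)$ therefore has diagonal blocks $T^{-1}\{\Gamma^{-1}+o_p(1)\}$ and $O_p(T^{-2})$. By positive definiteness, its off-diagonal block is $O_p(T^{-3/2})$. Thus
$$TH^{-1}=Q\{\Gamma^{-1}+o_p(1)\}Q^\top+O_p(T^{-1/2}),$$
and
$$(TH^{-1}+\alpha I)^{-1}=Q\{\Gamma+o_p(1)\}Q^\top+\alpha^{-1}P_F+O_p(\alpha^{-2}T^{-1/2}). \tag{13}$$

**Step 3: the minimizer.** Put $\theta'=\theta+h/\sqrt T$. Taylor's formula gives
$$\sqrt T\{\hat\phi_i-\tilde\phi_i(\theta')\}=\sqrt T(\hat\phi_i-\phi_i)-\dot\phi_ih,$$
up to an affine function of $h$ with coefficients $O_p(T^{-1/2})$. Similarly,
$$\sqrt T\{\hat v_i-\tilde\sigma_i^2(\theta')\}=\sqrt T\{\hat v_i-\sigma_i^2(\theta,\hat u)\}-\dot v_i^\top h,$$
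up to an affine function with coefficients $o_p(1)$. By (11), $\alpha^{-1}\sqrt TP_F(\hat\phi_i-\phi_i)=o_p(1)$.

Substituting (11)–(13), we find that $T$ times (3) equals, apart from a term free of $h$,
$$h^\top\{\mathcal I+\alpha^{-1}\mathcal P_T+o_p(1)\}h-2h^\top\{\Delta_T+o_p(1)\},\qquad\mathcal P_T=\sum_i\dot\phi_i^\top P_F\dot\phi_i/\hat v_i.$$
Both $\mathcal P_T$ and its limit have kernel $\mathcal H$, on which $\mathcal I$ is positive definite. Block inversion with respect to $\mathcal H\oplus\mathcal H^\perp$ gives
$$\{\mathcal I+\alpha^{-1}\mathcal P_T+o_p(1)\}^{-1}\to\Xi_2\quad\text{in probability}.$$
This proves the expansion and the assertion on the Hessian.

By (C), each coordinate of $\Xi_2\Delta_T$ is a linear combination of variables $h^\top\Delta_T$ with $h$ an admissible velocity. Moreover, $\Xi_2\mathcal Ih=h$ on $\mathcal H$, and $\Xi_2\mathcal I\Xi_2=\Xi_2$. Theorem 2 and Lemma A2 give efficiency in the experiment that includes the innovations. Since $\hat\theta_{\rm mv}$ uses only the counts, it is also efficient in the original experiment. ∎

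### F Proofs of Theorems 4 and 5

**Proof of Theorem 4.** The sum $\sum_t|X_{t-1}|$ is $O_p(T)$ if $\rho<1$. If $\rho=1$, it has a positive limit in law after division by $T^2$, by (10). If $\rho>1$, it grows exponentially, by Lemma D1. The rule therefore selects the appropriate estimator with probability tending to one. The same holds under local alternatives, which are contiguous by the likelihood expansions. Theorems 1 and 3 and Proposition 2 complete the proof. ∎

**Proof of Theorem 5.** By (5) and (6), $E\{a(X)Ug\}=\kappa(g)=E\chi g$ for every score $g$. The coordinates of $\chi$ are scores. Hence
$$\check\Xi=\Xi_1+\operatorname{Cov}\{a(X)U-\chi\},$$
which proves the first assertion.

Suppose the $\theta$-block of the last covariance is zero. Then $\ell^*$ is linear in $U$ for each $x$. Choose $h$ with $\dot\Phi(h)=\Phi$, which corresponds to scaling all $B_l$. For some function $c(x)$ and some $\gamma\in L_0^2(G)$,
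$$h^\top\ell=c(x)^\top U+K\gamma. \tag{14}$$
Since $\pi$ has full support, this holds at $x=(\nu,\dots,\nu)^\top$ for every $\nu$. Multiply by $U$ and use (6). We obtain
$$\Phi x=\operatorname{Var}(U|x)\,c(x)+E\{e\gamma(e)\}.$$
As $\nu^{-1}\operatorname{Var}(U|x)$ has a positive definite limit, $c(x)$ converges to a vector $c$ as $\nu\to\infty$.

Fix $i$ and $w\in(-1,0)$. Multiply (14) by $(1+w)^{y_i}$, take the conditional expectation, and divide by $\nu wE\{(1+w)^{y_i}|x\}$. The terms arising from the innovation are $O(1/\nu)$. Binomial generating functions then give, in the limit,
$$\sum_j\frac{\phi_{ij}}{1+\phi_{ij}w}=c_i\sum_j\frac{\phi_{ij}(1-\phi_{ij})}{1+\phi_{ij}w}.$$
Uniqueness of partial fractions forces $c_i(1-\phi_{ij})=1$ for every $j$. Thus every row of $\Phi$ is constant. ∎
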